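\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{natbib}
\usepackage[breaklinks]{hyperref}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{rem}{Remark}
\bibpunct[; ]{(}{)}{,}{a}{}{;}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\hp}{\widehat{\mathbb{P}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\bopt}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Domain Generalization Bound via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How far can the training error of a classifier be from its error on new domains, when its features were learnt from the same data? Muandet, Balduzzi and Sch\"olkopf gave a bound for Domain-Invariant Component Analysis (DICA). We give a short proof of it, in which the training domains are replaced one at a time by random linear functions. One elementary inequality shows that this produces a supermartingale, and Hoeffding's lemma for a bounded real variable does the rest. The constants are explicit, and the bound holds for all normalized transformations simultaneously. An example shows that the normalization, which is built into DICA, cannot be dropped.
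\end{abstract}

\maketitle

\section{Introduction}

In domain generalization, a learner sees labeled samples from $N$ related distributions and is tested on a new one. In the flow cytometry example of \citet{BLS11}, each distribution is a patient and each observation is a cell. \citet{MBS13} proposed to preprocess such data with DICA, a kernel method that looks for features on which the patients resemble one another. Their main result, Theorem~5, bounds the generalization error of classifiers built on these features.

A proof has to deal with three kinds of dependence. Cells from one patient share a random distribution. The classifier takes an estimate of that distribution as an input. Finally, the features are computed from the sample on which the training error is measured.

\subsection{Overview.}
We move the learnt transformation from the features onto the weight vector and regard each domain's sample as one observation. What remains is a maximum of a sum of $N$ independent terms. The key step is that replacing any one term by a random \emph{linear} function cannot decrease the expected maximum. To see this, we compare the maximizer with an independent copy of itself. When all terms have been replaced, the maximum is bounded by the norm of a sum of orthogonal random vectors.

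We state the bound in \S\ref{sec:bound} and compare proofs in \S\ref{sec:relations}. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the entire proof. Appendix~\ref{app:examples}, which the proof does not use, shows that two conventions left implicit in the original statement are needed.

\subsection{Related work.}
\citet{BLS11} proved the first bound of this type, for fixed features. Their analysis was adapted to learnt transformations by \citet{MBS13} and \citet{HZCC19}, and to many classes by \citet{DLS19}. The closest work, and the simplest analysis we know, is that of \citet{BDDLS21}. From it we take the ideas of treating a whole sample as one observation and of drawing one point from each sample. It rests on Rademacher complexity and McDiarmid's inequality, as does the recent work of \citet{WBYX26}.

The other ingredients also have precedents. Changing one coordinate in the presence of an arbitrary offset, and removing an absolute value by symmetry, come from the proof of the contraction principle by \citet{MZ03}; see also \citet{Mau16}. Exchanging a data-dependent choice for an independent copy is familiar from stability arguments \citep{BE02}. Filling in future rounds with random signs is the ``random playout'' of online learning \citep{RSS12}. The exponential estimate is that of \citet{Hoe63} and \citet{Azu67}. Our contribution is to combine these into one step.

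\section{Generalization after DICA}

Domains $\pp^1_{XY},\ldots,\pp^N_{XY}$ are drawn independently from a distribution $\mathscr{P}^*$ on the probability measures on $\cX\times\cY$. From domain $i$ we observe an i.i.d.\ sample $S^i=\{(x^{(i)}_j,y^{(i)}_j)\}_{j=1}^q$, and we put $n=Nq$. The true and empirical marginals on $\cX$ are $\pp^i$ and $\hp^i$.

Let $k$ be a kernel on $\cX$ with feature map $\phi:\cX\to\cH$, and let $\mu_\pp=\ep_{x\sim\pp}\,\phi(x)$. Let $k_\fP(\pp,\pp')=\kappa(\mu_\pp,\mu_{\pp'})$ be a kernel on marginals, with feature map $\Psi$ into $\cH_\fP$. As usual, Hilbert spaces are separable and all maps are measurable.

\medskip
\textbf{Assumptions.}
The loss $\ell:\rr\times\cY\to[0,U_\ell]$ is $L_\ell$-Lipschitz in its first argument, and for all $x,\pp,\pp'$,
\[
 k(x,x)\le U_\cX,\qquad \|\Psi(\pp)\|\le U_\fP,\qquad
 \|\Psi(\pp)-\Psi(\pp')\|\le L_\fP\|\mu_\pp-\mu_{\pp'}\| .
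\]
These conditions, including equal sample sizes, are those of Appendix~F of \citet{MBS13}. There $\kappa$ is Gaussian, which ensures the last two. We abbreviate
\[
 \rho=L_\ell U_\fP\sqrt{U_\cX},\qquad \beta=L_\ell L_\fP U_\cX .
\]

\subsection{Transformations and Distributional Variance}
List the inputs as $x_1,\ldots,x_n$, with Gram matrix $K$. A matrix $B\in\rr^{n\times m}$ defines the operator $\bopt=[\phi(x_1),\ldots,\phi(x_n)]B:\rr^m\to\cH$ and the features $\bopt^*\phi(x)$. We write $\|\bopt\|$ for the operator norm, so that
\[
 T(B):=\tr(B^\top KB)=\tr(\bopt^*\bopt)\ge\|\bopt\|^2 .
\]
Let $e_i\in\rr^n$ equal $1/q$ on the indices of $S^i$ and zero elsewhere, and let $\bar e=\frac1N\sum_ie_i$. The coefficient matrix of DICA is $Q=\frac1N\sum_ie_ie_i^\top-\bar e\bar e^\top$. Since $B^\top Ke_i=\bopt^*\mu_{\hp^i}$, the \textbf{distributional variance} of the transformed sample satisfies
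\begin{equation}\label{eq:variance}
 0\le V(B):=\tr(B^\top KQKB)\le\frac1N\sum_{i=1}^N\|\bopt^*\mu_{\hp^i}\|^2\le U_\cX\,T(B).
\end{equation}

The DICA objective is invariant under rescaling $B$. \citet{MBS13} fix the scale by $B^\top(KQK+K)B=I_m$ in their Lagrangian, and by $V(B)+T(B)=1$ in their Appendix~E. We call $B$ \textbf{normalized} if
\begin{equation}\label{eq:normalized}
 V(B)+T(B)\ge1 .
\end{equation}
This covers both conventions, and also every orthogonal transform ($B^\top KB=I_m$).

\subsection{Classifiers and Their Errors}
The classifiers form the unit ball of the reproducing kernel Hilbert space of $k_\fP(\pp,\pp')\ip{\bopt^*\phi(x)}{\bopt^*\phi(x')}$. They are therefore the functions
\[
 f_B(\pp,x)=\ip{f}{\Psi(\pp)\otimes\bopt^*\phi(x)},\qquad f\in\cH_\fP\otimes\rr^m,\quad\|f\|\le1 .
\]
As in the original proof, $\bopt$ acts on the second factor. The largest gap between expected error and training error is
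\[
 \Delta(B)=\sup_{\|f\|\le1}\Bigg|\ep_{\mathscr{P}^*}\ep_{\pp_{XY}}\ell\big(f_B(\pp,X),Y\big)
 -\frac1n\sum_{i=1}^N\sum_{j=1}^q\ell\big(f_B(\hp^i,x^{(i)}_j),y^{(i)}_j\big)\Bigg| .
\]

\subsection{The Generalization Bound}\label{sec:bound}

\begin{mythm}\label{thm:main}
Let $0<\delta<1$. With probability at least $1-\delta$, every $B$, with any number of columns, satisfies
\begin{equation}\label{eq:all}
 \Delta(B)\le(1+\|\bopt\|)\,\eta,\qquad
 \eta:=\beta\sqrt{\frac Nn}+\frac{2\rho}{\sqrt N}+U_\ell\sqrt{\frac{\log(3/\delta)}{2N}} .
\end{equation}
On the same event, every normalized $B$ satisfies
\begin{multline}\label{eq:dica}
 \Delta(B)^2\le \frac{c_1}N\,\tr(B^\top KQKB)\\
 +\tr(B^\top KB)\left(c_2\frac{N(\log\frac1\delta+2\log N)}{n}+\frac{c_3\log\frac1\delta+c_4}{N}\right),
\end{multline}
where $c_1\ge0$ is arbitrary and, with $C=6(2+U_\cX)$,
\[
 c_2=C\beta^2,\qquad c_3=CU_\ell^2/2,\qquad c_4=C(\beta^2+4\rho^2+U_\ell^2).
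\]
The theorem also holds if the training error is defined with $\pp^i$ in place of $\hp^i$.
\end{mythm}

Inequality \eqref{eq:dica} is Theorem~5 of \citet{MBS13}. The event does not depend on $B$, so the bound applies to the matrix that DICA computes from the sample. The original statement does not repeat the normalization. Read as a claim about arbitrarily small $B$ it would be false (Appendix~\ref{app:examples}), and \eqref{eq:all} takes its place there.

\subsection{Replacing One Domain at a Time}
Let $S=\{(x_j,y_j)\}_{j=1}^q$ be distributed as $S^1$, including the random choice of its domain, and let $\hp$ be its empirical marginal. For $w\in\cH_\fP\otimes\cH$, define
\[
 h(w,S)=\frac1q\sum_{j=1}^q\ell\big(\ip{w}{\Psi(\hp)\otimes\phi(x_j)},y_j\big),
\]
and put $\bar h(w)=\ep\,h(w,S)$ and $g(w,S)=h(w,S)-\bar h(w)$.

\begin{mylem}\label{lem:deviation}
For all $r,t>0$,
\[
 \Pr\Bigg(\sup_{\|w\|\le r}\bigg|\frac1N\sum_{i=1}^Ng(w,S^i)\bigg|>\frac{2\rho r}{\sqrt N}+t\Bigg)
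 \le2e^{-2Nt^2/U_\ell^2}.
\]
\end{mylem}

This is the estimate that classical Rademacher analysis gives \citep{BM02,BDDLS21}. We prove it directly, with the same constants.

\subsection{Relations to Other Proofs}\label{sec:relations}
The route of \citet{BDDLS21} to Lemma~\ref{lem:deviation} applies the inequality of \citet{McD89}, symmetrizes with a ghost sample, passes to one point per domain by Jensen's inequality, and invokes the contraction principle \citep{LT91}. Written out, it runs through the $N$ coordinates twice, once for concentration and once for contraction. Our proof runs through them once, and the single inequality \eqref{eq:replace} below does the work of symmetrization, Jensen's inequality and contraction.

To pass from empirical to true marginals, \citet{BLS11}, \citet{MBS13} and \citet{DLS19} use a Hilbert space tail bound in each domain and a union bound over domains. We make this passage inside the expectation, where a variance computation is enough. This is why \eqref{eq:all} has no $\log N$.

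We also avoid two steps of the original proof that are not valid in general: the inequality $|\sum_ia_i|^2\le2\sum_i|a_i|^2$ for three or more terms, and the bound on a difference of expected losses by $L_\ell$ times the difference of expected predictions.

\section{Conclusion and Discussion}

The DICA bound follows from one replacement inequality, Hoeffding's lemma and the variance of a sample mean. The only property of the transformation that enters \eqref{eq:all} is its norm.

That $c_1$ may be zero is less surprising than it looks: by \eqref{eq:variance}, the first term of \eqref{eq:dica} can always be absorbed into $c_4$. A bound that explains the benefit of invariance would therefore need a different form. Our theorem also does not treat the variant in which the learnt transformation is applied inside $\kappa$ as well.

\appendix

\section{Proof of Lemma~\ref{lem:deviation}}\label{app:lemma}

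We use Hoeffding's lemma \citep{Hoe63}: if a real random variable $Z$ takes values in an interval of length $c$, then $\ep e^{\lambda Z}\le\exp(\lambda\ep Z+\lambda^2c^2/8)$ for all real $\lambda$.

\begin{proof}
By separability and continuity in $w$, it suffices to prove the bound for the maximum over an arbitrary finite subset $W$ of the ball of radius $r$. All maxima below are over $W$.

Draw a uniform index $J\in\{1,\ldots,q\}$ and a uniform sign $\epsilon$, independently of each other and of $S$. Put $z=L_\ell\,\Psi(\hp)\otimes\phi(x_J)$ and $\zeta=2\epsilon z$. Then $\|z\|\le\rho$ and, since the loss is Lipschitz,
\begin{equation}\label{eq:lipschitz}
 |h(u,S)-h(v,S)|\le\ep_J|\ip{u-v}{z}|\qquad\text{for all }u,v,S.
\end{equation}

\textbf{One domain:}
We claim that for every function $a:W\to\rr$,
\begin{equation}\label{eq:replace}
 \ep\max_w\big[a(w)+g(w,S)\big]\le\ep\max_w\big[a(w)+\ip{w}{\zeta}\big].
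\end{equation}
Let $u=u(S)$ attain the maximum on the left, with ties broken in a fixed order. Let $v$ have the same law as $u$ and be independent of $(S,J)$. Then $\ep\,a(u)=\ep\,a(v)$ and $\ep\,\bar h(u)=\ep\,\bar h(v)=\ep\,h(v,S)$. Hence the left side of \eqref{eq:replace} equals
\begin{align*}
 &\ep\Big[\tfrac12a(u)+\tfrac12a(v)+h(u,S)-h(v,S)\Big]\\
 &\qquad\le\ep\Big[\tfrac12a(u)+\tfrac12a(v)+|\ip{u-v}{z}|\Big]\\
 &\qquad\le\ep\Big[\tfrac12\max_w\big(a(w)+2\ip wz\big)+\tfrac12\max_w\big(a(w)-2\ip wz\big)\Big].
\end{align*}
The first inequality is \eqref{eq:lipschitz}. For the second, insert whichever of $u,v$ has the larger inner product with $z$ into the first maximum, and the other into the second. The last line is the right side of \eqref{eq:replace}.

\textbf{All domains:}
Let $\zeta_1,\ldots,\zeta_N$ be independent copies of $\zeta$, independent of the data. For $0\le s\le N$, define a function of $S^1,\ldots,S^s$ by
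\[
 M_s=\ep_{\zeta_{s+1},\ldots,\zeta_N}\max_w\Big[\sum_{i\le s}g(w,S^i)+\sum_{i>s}\ip{w}{\zeta_i}\Big].
\]
Thus $M_N=\max_w\sum_ig(w,S^i)$. Since the $\zeta_i$ are independent and centered,
\[
 M_0\le r\,\ep\Big\|\sum_i\zeta_i\Big\|\le r\Big(\sum_i\ep\|\zeta_i\|^2\Big)^{1/2}\le2\rho r\sqrt N .
\]

Fix $S^1,\ldots,S^{s-1}$. Apply \eqref{eq:replace} with $a(w)$ equal to the sum of the terms with $i\ne s$, and average over $\zeta_{s+1},\ldots,\zeta_N$. This gives $\ep_{S^s}M_s\le M_{s-1}$. Changing $S^s$ changes each $g(w,S^s)$, and hence $M_s$, by at most $U_\ell$. For $\lambda>0$, Hoeffding's lemma therefore gives
\[
 \ep_{S^s}e^{\lambda M_s}\le\exp\big(\lambda M_{s-1}+\lambda^2U_\ell^2/8\big).
\]
Iterate over $s$ and apply Markov's inequality with $\lambda=4t/U_\ell^2$:
\[
 \Pr(M_N>M_0+Nt)\le\exp\big(-\lambda Nt+N\lambda^2U_\ell^2/8\big)=e^{-2Nt^2/U_\ell^2}.
\]
The same argument applied to $-h$ bounds the other tail.
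\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
We have $f_B(\pp,x)=\ip{w}{\Psi(\pp)\otimes\phi(x)}$ for $w=(I\otimes\bopt)f$, and $\|w\|\le\|\bopt\|$. The training error of this classifier is $\frac1N\sum_ih(w,S^i)$. Denote its expected error by $R(w)$. For every $r\ge\|\bopt\|$,
\[
 \Delta(B)\le\sup_{\|w\|\le r}|R(w)-\bar h(w)|+\sup_{\|w\|\le r}\bigg|\frac1N\sum_{i=1}^Ng(w,S^i)\bigg|=(\mathrm I)+(\mathrm{II}).
\]

\textbf{Control of (I):}
Replacing $\hp$ by the true marginal $\pp$ in the definition of $\bar h(w)$ gives $R(w)$. Given the domain, $\mu_{\hp}$ is an average of $q$ independent vectors with mean $\mu_\pp$ and squared norm at most $U_\cX$. So $\ep\|\mu_{\hp}-\mu_\pp\|^2\le U_\cX/q$, and
\[
 (\mathrm I)\le rL_\ell L_\fP\sqrt{U_\cX}\;\ep\|\mu_{\hp}-\mu_\pp\|\le r\beta\sqrt{N/n}.
\]

\textbf{Control of (II):}
Apply Lemma~\ref{lem:deviation} for $r=1,2,\ldots$ with $t=rU_\ell\sqrt{\log(3/\delta)/(2N)}$. The failure probabilities sum to at most $2\sum_{r\ge1}(\delta/3)^{r^2}\le\delta$. Outside these failures, $(\mathrm I)+(\mathrm{II})\le r\eta$ for all integers $r\ge1$. Taking $r=\lfloor\|\bopt\|\rfloor+1$ proves \eqref{eq:all}.

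\textbf{End of proof:}
If $B$ is normalized, then $1\le(1+U_\cX)T(B)$ by \eqref{eq:variance} and \eqref{eq:normalized}. Hence
\[
 (1+\|\bopt\|)^2\le2\big(1+T(B)\big)\le2(2+U_\cX)\,T(B).
\]
Squaring \eqref{eq:all}, with Cauchy--Schwarz for the three terms of $\eta$, gives
\[
 \Delta(B)^2\le C\,T(B)\left(\beta^2\frac Nn+\frac{4\rho^2+U_\ell^2+\frac12U_\ell^2\log\frac1\delta}{N}\right).
\]
This implies \eqref{eq:dica}, because $V(B)\ge0$ and $\frac Nn\le\frac{2N\log N}{n}+\frac1N$ (the last term covers $N=1$).

If the training error uses true marginals, include the domain in $S$ and write $\pp$ for $\hp$ in $h$ and $z$. The proof of Lemma~\ref{lem:deviation} is unchanged, and $(\mathrm I)=0$.
\end{proof}

\section{Two Conventions in the Statement}\label{app:examples}

\subsection{The scale of the transformation.}
Inequality \eqref{eq:dica} cannot hold for arbitrarily small $B$, whatever the constants. Let $n$ be odd, let the labels be independent fair coins in $\{0,1\}$, and let $\ell(t,y)=\min(|t-y|,1)$. The classifier $f=0$ has expected error $1/2$, while its training error is a multiple of $1/n$. So $\Delta(B)\ge1/(2n)$ for every sample and every $B$. For $B=(\gamma,0,\ldots,0)^\top$, the right side of \eqref{eq:dica} is $O(\gamma^2)$ uniformly over samples. For small $\gamma>0$ the inequality thus fails with probability one.

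\begin{rem}
This obstruction disappears if $\ell(0,y)$ does not depend on $y$, as for margin losses. For $\|w\|\le r$, the values of $h$ then lie in an interval of length $2\rho r$, which can replace $U_\ell$ in Lemma~\ref{lem:deviation}. For any $r>0$ fixed in advance, with probability at least $1-\delta$ all $B$ with $\|\bopt\|\le r$ satisfy
\[
 \Delta(B)\le r\Big(\beta\sqrt{N/n}+2\rho/\sqrt N+\rho\sqrt{2\log(2/\delta)/N}\Big).
\]
Squaring gives \eqref{eq:dica} at any prescribed value $T(B)=r^2$, with constants independent of $r$.
\end{rem}

\subsection{The marginal in the training error.}
In the training error, each point is paired with the marginal of its own domain, in line with the definition $\tilde X_{ij}=(\pp^{(i)},X_{ij})$ of \citet{MBS13}. One display in their proof instead evaluates $\Psi$ at the pooled empirical marginal. If the training error were defined that way, \eqref{eq:dica} would be false.

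Take Gaussian $k$ and $\kappa$, and two equally likely domains with marginals $\pp_1\ne\pp_2$ on $\rr$ and average $\bar\pp$. Let $B=(1,0,\ldots,0)^\top$, so that $T(B)=1$ and all predictions lie in $[-1,1]$. Let $\ell(t,y)=1+t$ on this interval, and extend it by constants. As $N\to\infty$ with $n=N^2$, the pooled mean embedding tends to $\mu_{\bar\pp}$ in probability. Up to a term tending to zero in probability, the gap would then equal
\[
 \Big\|\tfrac12\sum_{d=1,2}\mu_{\pp_d}(x_1)\big(\Psi(\pp_d)-\Psi(\bar\pp)\big)\Big\| .
\]
The law of this variable does not depend on $N$. It is positive, because $\mu_{\pp_d}(x_1)>0$ and Gaussian features of distinct points are linearly independent. The right side of \eqref{eq:dica}, however, tends to zero.

\end{document}
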